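# A Short Proof of Global Optimality for Merge-and-Split Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A region-based radio map can be learned without location labels by cutting a sequence of received signal strength (RSS) measurements into one segment per region. Xing and Chen proposed a merge-and-split algorithm for this task, and their main theorem states that, under an expected cost, it stops at the true boundaries. Their proof rests on lengthy finite-difference estimates for a sigmoid-weighted cost. This paper gives a short proof from one observation: a wrong cut can either be shifted by one sample at a strict gain, or be deleted for free and reused elsewhere. The proof covers every noise level and every initialization, and it needs only that adjacent means differ, in place of linear independence. One correction to the statement is necessary. The printed formula for the total cost omits two end terms, and a 15-sample example shows that the theorem is false without them. We prove the theorem with these terms restored.

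**Index Terms**—Radio map, segmentation, merge-and-split, local search, global optimality.

## I. Introduction

Indoor localization from RSS usually depends on a site survey with location labels, which is expensive to collect. Recent methods replace the labels with the order in which the measurements were taken [1], [2]. In the setting of [1], a device passes once through each of $K$ regions. Learning the map then requires the $K-1$ instants at which it changed regions.

Methods for such segmentation problems include exact, top-down, and local search approaches. Exact approaches use dynamic programming [3]. Top-down approaches add one cut at a time, and their analysis uses the fact that the best single cut of a noiseless signal lies at a true boundary [4], [5]. Local search approaches revise existing cuts. For example, the work [6] removed a cut and reinserted it at the best position, and the works [7], [8] developed related schemes for histograms and Gaussian time series. On general data, local search need not reach a global optimum.

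The work [1] gave a global guarantee for its merge-and-split search when the mean is piecewise constant, the noise variance is common to all regions, and the cost is replaced by its expectation [1, Theorem 1]. Its proof, the only one we know of, bounds the increments of a sigmoid-weighted cost to establish unimodality, flatness, and monotonicity near the boundary. A cost reduction lemma and a case analysis of the positions of the cuts follow. We show that it suffices to answer two simpler questions:

- **What do the noise and the smoothing contribute?** As the window sharpens, the noise adds the same constant to all alternatives being compared. There are finitely many comparisons, so the strict ones survive slight smoothing.
- **Why can a wrong segmentation always be improved?** The two noiseless samples next to a wrong cut are equal. If the two segments meeting there have different means, one of these samples can change sides at a gain. Otherwise, the cut is redundant.

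Moving one sample and then updating the means is the step of Hartigan's $K$-means method [9]. The work [10] showed that its stable partitions are separated from the Voronoi boundaries, and the first case of our descent lemma is an instance of that idea. The work [11] used the same move to exclude incorrect fixed points in a high-dimensional two-component mixture. Comparing costs with the centers held fixed is the standard argument for Lloyd's algorithm [12]. What we add is the combination of these ideas with the reuse of a redundant cut.

The contributions are the following:

- We prove the optimality theorem without increment estimates and without any auxiliary result of [1].
- We weaken linear independence of the means, assumed in [1, Proposition 5], to the necessary condition that adjacent means differ.
- We show that the theorem fails for the total cost as printed in [1], and holds for the total cost derived in [1, Proposition 1].

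Section II gives the model and the algorithm. Section III states the results, whose complete proofs are in Appendices A–C. Section IV presents the counterexamples, and Section V concludes.

## II. System Model

### A. Signal Model

Let $K\ge2$ and let $0=t_0<t_1<\dots<t_K=N$ be integers. The measurements in $\mathbb R^D$ are

$$
\mathbf x_i=\mathbf y_i+\boldsymbol\epsilon_i,\qquad \mathbf y_i=\boldsymbol\mu_k\quad\text{for } t_{k-1}<i\le t_k, \tag{1}
$$

where the $\boldsymbol\epsilon_i\sim\mathcal N(\mathbf 0,s^2\mathbf I)$ are independent and $s\ge0$. This is the case $d_k=0$, $s_k^2=s^2$ treated by [1, Theorem 1]. Write $v=Ds^2$. We assume throughout that

$$
\boldsymbol\mu_k\ne\boldsymbol\mu_{k+1},\qquad k=1,\dots,K-1. \tag{2}
$$

If (2) fails for some $k$, the distribution of the data does not depend on $t_k$.

A set of *cuts* $S\subseteq\{1,\dots,N-1\}$ divides the indices into $|S|+1$ *segments* of the form $(a,b]=\{a+1,\dots,b\}$. A *segmentation* is a set $\boldsymbol\tau=\{\tau_1<\dots<\tau_{K-1}\}$ of exactly $K-1$ cuts. The true segmentation is $\boldsymbol t=\{t_1,\dots,t_{K-1}\}$.

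### B. The Proxy Cost

Let $\bar{\mathbf x}(a,b)$ be the average of the $\mathbf x_i$ over $(a,b]$, and let $\sigma_\beta(u)=(1+e^{-(u-1/2)/\beta})^{-1}$ with $\beta>0$. The proxy cost of cutting $(a,b]$ at $c$, where $a\le c\le b$, is

$$
F(a,c,b)=\frac1N\sum_{i=a+1}^{b}\mathbb E\Big\{\big(1-\sigma_\beta(i-c)\big)\|\mathbf x_i-\bar{\mathbf x}(a,c)\|^2+\sigma_\beta(i-c)\|\mathbf x_i-\bar{\mathbf x}(c,b)\|^2\Big\}. \tag{3}
$$

A term containing an empty average is omitted, so $F(a,a,b)$ is the cost of leaving $(a,b]$ uncut. If a new cut $c\notin S$ falls in the segment $(a,b]$ of $S$, its *cost reduction* is

$$
\triangle F(S,c)=F(a,a,b)-F(a,c,b). \tag{4}
$$

For a segmentation $\boldsymbol\tau$, set $\tau_{-1}=\tau_0=0$ and $\tau_K=\tau_{K+1}=N$. The quantities $F_k(\boldsymbol\tau)=F(\tau_{k-1},\tau_k,\tau_{k+1})$, $k=0,\dots,K$, are the expectations of the functions $f_0,\dots,f_K$ of [1]. The *total cost* is

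$$
F_{\rm tot}(\boldsymbol\tau)=\frac12\sum_{k=0}^{K}F_k(\boldsymbol\tau). \tag{5}
$$

### C. The Merge-and-Split Algorithm

---

**Algorithm 1** Merge-and-split [1], with total cost (5)

Start from any segmentation $\boldsymbol\tau^{(0)}$. The choice in [1] is $\tau_k^{(0)}=\lfloor kN/K\rfloor$. For $m=0,1,\dots$:

1. *Merge.* For each $k=1,\dots,K-1$, let $S_k=\boldsymbol\tau^{(m)}\setminus\{\tau_k^{(m)}\}$.
2. *Split.* For each $k$, choose a cut $c_k\notin S_k$ maximizing $\triangle F(S_k,\cdot)$. Call $S_k\cup\{c_k\}$ the $k$th *candidate*.
3. *Select.* Let $\boldsymbol\tau^{(m+1)}$ be a candidate of least total cost.
4. If $\boldsymbol\tau^{(m+1)}$ and $\boldsymbol\tau^{(m)}$ have equal total cost, stop and output $\boldsymbol\tau^{(m+1)}$.

---

In [1], Step 2 is written as finding the best cut within each segment and then the best segment. This is the same maximization.

*Remark 1 (The End Terms):* The cost (5) is the expectation of $\frac12\sum_{k=0}^K f_k$, the form of the clustering objective derived in [1, Proposition 1]. However, the algorithm printed in [1] uses the truncated sum

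$$
\tilde F(\boldsymbol\tau)=\sum_{k=1}^{K-1}F_k(\boldsymbol\tau) \tag{6}
$$

as the total cost in Steps 3 and 4. This counts the first and last segments once and all other segments twice. Section IV-A shows that the theorem is false for (6). Restoring $F_0$ and $F_K$ is our only change to the iteration, since the factor $\frac12$ affects no comparison.

## III. Global Optimality of Merge-and-Split

Let $w(a,b)=\sum_{i=a+1}^b\|\mathbf y_i-\bar{\mathbf y}(a,b)\|^2$ be the scatter of the noiseless signal about its mean on $(a,b]$. Let $W(S)$ be the sum of $w$ over the segments of $S$. By (2), the signal is constant on every segment of $S$ exactly when $\boldsymbol t\subseteq S$. Hence

$$
W(S)\ge0,\quad\text{with equality if and only if } \boldsymbol t\subseteq S. \tag{7}
$$

In particular, $\boldsymbol t$ is the unique minimizer of $W$ among segmentations.

### A. Reduction to the Noiseless Cost for Small $\beta$

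**Proposition 1 (Constant Noise Offset).** *For every segmentation $\boldsymbol\tau$, every set of cuts $S$, and every cut $c\notin S$, as $\beta\to0$,*

$$
N F_{\rm tot}(\boldsymbol\tau)\to W(\boldsymbol\tau)+(N-K)v, \tag{8}
$$

$$
N\triangle F(S,c)\to W(S)-W(S\cup\{c\})+v. \tag{9}
$$

*Proof:* See Appendix A.

The noise terms do not depend on where the cuts are. In the limit, therefore, both the split step and the select step minimize $W$.

### B. The Descent Property of the Noiseless Cost

**Lemma 1 (One-Cut Descent).** *For every segmentation $\boldsymbol\tau\ne\boldsymbol t$, there is a segmentation $\boldsymbol\tau'$, obtained by relocating one cut of $\boldsymbol\tau$, with $W(\boldsymbol\tau')<W(\boldsymbol\tau)$.*

*Proof:* See Appendix B.

The proof works with any wrong cut, however many true boundaries lie in the neighboring segments. This is why no description of the shape of the cost is needed.

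### C. Termination at the True Boundaries

**Theorem 1 (Optimality).** *For every instance of (1)–(2), there is a $\beta_0>0$ such that the following holds for all $0<\beta<\beta_0$. From any initialization and with any tie-breaking, Algorithm 1 stops after finitely many iterations and outputs $\boldsymbol t$. Moreover, $\boldsymbol t$ is the unique minimizer of $F_{\rm tot}$.*

*Proof:* See Appendix C.

Small $\beta$ is also required in [1], through its Propositions 3–5 and Lemma 1, with a threshold that likewise depends on the instance. Section IV-B shows that this condition cannot be dropped.

*Remark 2 (Other Selection Rules):* Appendix C shows that a candidate of strictly smaller $F_{\rm tot}$ exists exactly when $\boldsymbol\tau^{(m)}\neq\boldsymbol t$. So any rule that moves to such a candidate, and stops when there is none, also ends at $\boldsymbol t$. In particular, the printed score (6) may still be used to rank the candidates that lower $F_{\rm tot}$.

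## IV. Numerical Examples

The examples below are exact and can be checked by hand. The proof of Theorem 1 does not use them.

### A. Failure of the Truncated Cost

Take $K=5$, $N=15$, $\boldsymbol t=\{1,2,3,12\}$, and the scalar signal

$$
(y_1,\dots,y_{15})=(0,\ 5,\ 1,\ \underbrace{10,\dots,10}_{9},\ 20,\ 20,\ 20).
$$

The initialization of [1] is $\boldsymbol\tau^{(0)}=\{3,6,9,12\}$, with $W=14$. By (9), the split step minimizes $W$ when $\beta$ is small. The candidates are as follows.

- If cut 3 or cut 12 is removed, it is put back. Any other choice leaves a jump of size at least 9 inside a segment, so that $W\ge81/2$.
- If cut 6 or cut 9 is removed, the new cut is placed at 1. This gives $W=8$, whereas position 2 gives $25/2$ and every other position gives 14.

Table I follows from (10) in Appendix A.

**Table I.** Limits of the two costs as $\beta\to0$.

| Segmentation | $NF_{\rm tot}$ | $N\tilde F$ |
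|---|---|---|
| $\boldsymbol\tau^{(0)}=\{3,6,9,12\}$ (candidates 1 and 4) | $14+10v$ | $14+16v$ |
| $\{1,3,9,12\}$ and $\{1,3,6,12\}$ (candidates 2 and 3) | $8+10v$ | $16+18v$ |
| $\boldsymbol t=\{1,2,3,12\}$ | $10v$ | $18v$ |

With the truncated cost, the algorithm selects $\boldsymbol\tau^{(0)}$ again and stops at a wrong segmentation. This happens at every noise level, including $s=0$, for all sufficiently small $\beta$. When $v>7$, the true segmentation does not even minimize $\tilde F$.

Linear independence does not prevent the failure. Replace each mean $\mu_k$ by $(\mu_k,\delta\mathbf e_k)\in\mathbb R^6$, where $\mathbf e_k$ is the $k$th unit vector of $\mathbb R^5$. These vectors are linearly independent for $\delta>0$. The scatters are continuous in $\delta$, the comparisons above are strict, and the coefficients of $v$ are unchanged. Thus the algorithm stops at $\boldsymbol\tau^{(0)}$ for small $\delta$ as well.

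### B. Failure for Large $\beta$

Take $K=2$, $N=3$, $\boldsymbol t=\{1\}$, and $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|=1$. As $\beta\to\infty$, all weights in (3) tend to $1/2$. In this limit, the noise contributes equally to $NF(0,1,3)$ and $NF(0,2,3)$ by symmetry, while the signal contributes $3/2$ and $7/8$, respectively. So for large $\beta$, the only candidate in every iteration is the wrong segmentation $\{2\}$.

## V. Conclusion

The global optimality of merge-and-split under the proxy cost follows from a variance identity and a two-case descent argument. It holds at every noise level and from every initialization, provided that adjacent means differ and the window is sufficiently sharp. The total cost must include the two end terms, because the algorithm can otherwise stop at a wrong segmentation. As in [1, Theorem 1], the guarantee concerns the expected cost and makes no claim about a single noisy realization.

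## Appendix A: Proof of Proposition 1

Consider a segment $(a,b]$ of length $n\geq1$, with averages $\bar{\mathbf x}$, $\bar{\mathbf y}$, and $\bar{\boldsymbol\epsilon}$. We have $\mathbf x_i-\bar{\mathbf x}=(\mathbf y_i-\bar{\mathbf y})+(\boldsymbol\epsilon_i-\bar{\boldsymbol\epsilon})$. The second term has mean zero, and $\sum_i\|\boldsymbol\epsilon_i-\bar{\boldsymbol\epsilon}\|^2=\sum_i\|\boldsymbol\epsilon_i\|^2-n\|\bar{\boldsymbol\epsilon}\|^2$ has expectation $nv-v$. Therefore,

$$
\mathbb E\sum_{i=a+1}^b\|\mathbf x_i-\bar{\mathbf x}\|^2=w(a,b)+(b-a-1)v. \tag{10}
$$

As $\beta\to0$, the weight $\sigma_\beta(i-c)$ tends to 1 for $i>c$ and to 0 for $i\le c$. Hence $NF(a,c,b)$ tends to the sum of (10) over those of $(a,c]$ and $(c,b]$ that are nonempty. Substituting in (4) gives (9). Each of the $K$ segments of $\boldsymbol\tau$ occurs in exactly two of $F_0,\dots,F_K$, which gives (8). ∎

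## Appendix B: Proof of Lemma 1

For any vector $\mathbf z$, we have $\sum_{i=a+1}^b\|\mathbf y_i-\mathbf z\|^2=w(a,b)+(b-a)\|\mathbf z-\bar{\mathbf y}(a,b)\|^2$. This yields the following fact.

> $(\ast)$ If each segment of $S$ is assigned a center, and some center differs from the mean of its segment, then $W(S)$ is strictly less than the total squared distance from the $\mathbf y_i$ to their centers.

Assign each segment of $\boldsymbol\tau$ its mean as center, so that the total squared distance is $W(\boldsymbol\tau)$. Since $\boldsymbol\tau\neq\boldsymbol t$ and both have $K-1$ elements, there is a cut $c\in\boldsymbol\tau\setminus\boldsymbol t$. Then $\mathbf y_c=\mathbf y_{c+1}$. Call this vector $\mathbf y$, and let $\mathbf p$ and $\mathbf q$ be the means of the segments to the left and right of $c$.

*Case 1: $\mathbf p\ne\mathbf q$.* Reversing the sequence if necessary, assume $\|\mathbf y-\mathbf p\|\le\|\mathbf y-\mathbf q\|$. This forces $\mathbf y\ne\mathbf q$. Hence the right segment has more than one sample, and removing its first sample $\mathbf y$ changes its mean. Move the cut to $c+1$ and keep all centers. The total squared distance does not increase, and $\mathbf q$ is no longer the mean of its segment. By $(\ast)$, $W$ strictly decreases.

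*Case 2: $\mathbf p=\mathbf q$.* Delete $c$. The merged segment has mean $\mathbf p$, so $W$ is unchanged. Only $K-2$ cuts remain, so by (7) the signal is nonconstant on some segment, whose mean we call $\mathbf r$. Some proper initial part of this segment has mean different from $\mathbf r$; otherwise all partial sums of $\mathbf y_i-\mathbf r$ along the segment would vanish, and the signal would be constant there. Cut after this part and give both pieces the center $\mathbf r$. The total squared distance is still $W(\boldsymbol\tau)$. By $(\ast)$, $W$ strictly decreases. ∎

## Appendix C: Proof of Theorem 1

There are finitely many sets of cuts, and a strict inequality between two limits in Proposition 1 persists for all small $\beta$. So there is a $\beta_0>0$ such that, for $0<\beta<\beta_0$:

- (a) for every $S$, each maximizer $c\notin S$ of $\triangle F(S,c)$ minimizes $W(S\cup\{c\})$;
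- (b) for all segmentations, $W(\boldsymbol\tau')<W(\boldsymbol\tau)$ implies $F_{\rm tot}(\boldsymbol\tau')<F_{\rm tot}(\boldsymbol\tau)$.

By (7) and (b), $\boldsymbol t$ is the unique minimizer of $F_{\rm tot}$.

Suppose $\boldsymbol\tau^{(m)}\ne\boldsymbol t$. By Lemma 1 and (a), some candidate has strictly smaller $W$ than $\boldsymbol\tau^{(m)}$. By (b), it also has strictly smaller total cost. Thus $F_{\rm tot}(\boldsymbol\tau^{(m+1)})<F_{\rm tot}(\boldsymbol\tau^{(m)})$, and the algorithm continues. Since there are finitely many segmentations, it reaches $\boldsymbol t$.

Suppose $\boldsymbol\tau^{(m)}=\boldsymbol t$. By (7) and (a), each split step puts back the removed cut. All candidates equal $\boldsymbol t$, so the algorithm stops and outputs $\boldsymbol t$. ∎
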